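# Estimating OLS Weights When There Are Many Strata: The Weights Can Be Harder to Learn Than the Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Słoczyński (2022) shows that, under ignorability and linearity of mean potential outcomes in the propensity score, the OLS estimand is a weighted average of the effects on the treated (ATT) and untreated (ATU). He recommends the weights as a diagnostic. I determine how well each term of this decomposition can be estimated from $n$ observations when the controls are indicators for $K$ strata with unknown probabilities. I maintain his conditions, with bounded outcomes and a uniformly nondegenerate propensity score. The minimax error, capped at one, is of order $n^{-1/2}+K/(n\log n)$ for the population weights and the OLS estimand. It is of order $n^{-1/2}+K^2/n^{5/2}$ for ATT, ATU, and the average treatment effect (ATE). If only the treatment effect is linear in the score, the rate for ATE is $n^{-1/2}+K^3/n^{7/2}$. The weights thus cease to be consistently estimable at $K\asymp n\log n$, while ATE remains so until $K\asymp n^{5/4}$ or $n^{7/6}$. This advantage disappears if mean outcomes may be quadratic in the score.

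## I. Introduction

A common way to study a binary treatment is to compare units within families, counties, or covariate cells. The researcher uses ordinary least squares (OLS) to fit

$$
y=\tau d+\sum_{x=1}^K\beta_x1\{X=x\}+u, \tag{1}
$$

where $y$ is the outcome, $d$ is the treatment, and $X$ labels the stratum. With heterogeneous effects, $\tau$ generally differs from the average treatment effect (ATE). Słoczyński (2022) shows that, if treatment is ignorable and mean potential outcomes are linear in the propensity score, then

$$
\tau=w_1\tau_{ATT}+w_0\tau_{ATU},\qquad \tau-\tau_{ATE}=\delta\,(\tau_{ATU}-\tau_{ATT}). \tag{2}
$$

Here $\tau_{ATT}$ and $\tau_{ATU}$ are the average effects on the treated and untreated. The numbers $w_0$, $w_1=1-w_0$, and $\delta$ depend only on the distribution of the propensity score. He proposes $w_0$ and $\delta$ as diagnostics, with the rule of thumb that $w_0$ is close to the share of treated units.

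Equation (2) holds for any number of strata. In this paper I ask how many strata there can be before its terms are no longer estimable by any method. The diagnostics might seem to be the easy part, since they involve no counterfactual outcomes. I show that, in the worst case, they are the hard part.

I assume bounded outcomes, unknown stratum probabilities, and a propensity score that is uniformly nondegenerate. Under the conditions behind (2), the weights and $\tau$ can be estimated uniformly consistently if and only if $K=o(n\log n)$. For ATE, ATT, and ATU the corresponding condition is $K=o(n^{5/4})$. The gap is already large when $K$ is proportional to $n$, as with a few observations per family. The three effects can then be estimated at rate $n^{-1/2}$, while the best rate for the weights is $1/\log n$.

Linearity of both potential outcomes rules out stratum effects that are unrelated to the propensity score. I therefore also study the model in which only the treatment effect is linear. In that model the threshold for ATE is $n^{7/6}$, and ATT and ATU become as hard as the weights. All upper and lower bounds match up to constants.

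These thresholds lie between the two known benchmarks for this sampling model. With unrestricted effects and strict overlap, ATE is consistently estimable if and only if $K=o(n\log n)$ (Zeng et al., 2024; Tan and Syrgkanis, 2026). With constant effects, $K=o(n^2)$ suffices (Zeng et al., 2024).

Section II gives an example, the main result, and its implications. Section III concludes. Proofs are in the appendices.

## II. Statistical Limits of the OLS Decomposition

### A. Leading Example

Consider two populations of families. In a family with propensity score $p$, members are treated independently with probability $p$. The outcome is binary, with mean $1/4$ without treatment and $1/(8p)$ with treatment. The populations differ only in the distribution of $p$.

**Table 1. Two populations with the same distribution of sibling pairs**

| | Population $+$ | Population $-$ |
|---|---|---|
| Values of $p$ | $3/8,\ 3/4$ | $1/4,\ 5/8$ |
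| Probabilities | $2/3,\ 1/3$ | $1/3,\ 2/3$ |
| Mean and variance of $p$ | $1/2,\ 1/32$ | $1/2,\ 1/32$ |
| Treated mean at these values | $1/2-4p/9$ | $7/10-4p/5$ |
| $w_0$ and $\delta$ | $9/14,\ 1/7$ | $5/14,\ -1/7$ |
| ATT and ATU | $0,\ 1/18$ | $0,\ 1/10$ |
| ATE | $1/36$ | $1/20$ |
| $\tau$ | $1/28$ | $1/28$ |

Mean potential outcomes are linear in $p$ in each population, so (2) applies. OLS overstates ATE in the first and understates it in the second.

Sibling pairs cannot reveal which case we are in. Each of the four values of $(y,d)$ has a probability that is affine in $p$. The distribution of a pair therefore depends only on the first two moments of $p$, and these agree. We need families that are observed three times.

A sample of $n$ people from $K\gg n$ equally likely families contains on the order of $n^3/K^2$ triples. This suggests a threshold of $K\asymp n^{3/2}$, but the suggestion fails when family probabilities may differ. The two lines in Table 1 cross at $p=9/16$. We can add identical families with this score to both populations without violating linearity. If there are about $n$ such families, each sampled about once on average, they produce on the order of $n$ further triples. These triples are uninformative, and their sampling noise is of order $\sqrt n$. The informative triples are hidden once $n^3/K^2\lesssim\sqrt n$, that is, once $K\gtrsim n^{5/4}$.

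The weights face an additional obstacle. The outcome lines are common to all families, so we can learn them from whichever families are observed repeatedly. The weights depend on the third moment of $p$ across all families. Those we observe repeatedly need not represent the rest.

### B. Main Result

Let $y(0)$ and $y(1)$ be potential outcomes, with $y=y(d)$. Write

$$
\pi_x=\mathrm P(X=x),\qquad p(x)=\mathrm P(d=1\mid X=x),\qquad \mu_j(x)=\mathrm E[y(j)\mid X=x].
$$

I abbreviate $p(X)$ and $\mu_j(X)$ as $p$ and $\mu_j$.

**Assumption 1 (Sampling and Ignorability).** We observe $n$ independent copies of $(y,d,X)$, where $X\in\{1,\dots,K\}$. The probabilities $\pi_x\ge0$ are unknown. For $j=0,1$, we have $y(j)\in[0,1]$ and $\mathrm E[y(j)\mid X,d]=\mu_j(X)$.

**Assumption 2 (Nondegenerate Score).** For a fixed $\eta>0$ and all $z\in\mathbb R$, $\mathrm E[p(1-p)(p-z)^2]\ge\eta$.

Assumption 2 strengthens Słoczyński's requirement that the score vary within each treatment group, and makes it uniform. It holds under strict overlap if the variance of $p$ is bounded away from zero. It also permits strata with $p=0$ or $p=1$.

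Let $m_k=\mathrm E(p^k)$ and $\rho=m_1=\mathrm P(d=1)$. The diagnostics in (2) are

$$
w_0=\frac{a_0}{a_0+a_1},\qquad \delta=\rho+w_0-1, \tag{3}
$$

where

$$
a_0=\rho\operatorname{Var}(p\mid d=1)=m_3-\frac{m_2^2}{\rho},\qquad
a_1=(1-\rho)\operatorname{Var}(p\mid d=0)=m_2-m_3-\frac{(\rho-m_2)^2}{1-\rho}.
$$

The population coefficient in (1) is (Angrist, 1998)

$$
\tau=\frac{\mathrm E[p(1-p)(\mu_1-\mu_0)]}{\rho-m_2}. \tag{4}
$$

**Assumption 3 (Linear Outcomes).** For some unknown constants, $\mu_j=\alpha_j+\gamma_jp$ almost surely, $j=0,1$.

**Assumption 4 (Linear Effects).** For some unknown constants, $\mu_1-\mu_0=\alpha+\gamma p$ almost surely.

Assumption 3 is the condition that Słoczyński uses to obtain (2). Assumption 4 is weaker and imposes no functional form on $\mu_0$.

Let $\mathcal P_O$ be the set of populations satisfying Assumptions 1, 2, and 3. Let $\mathcal P_E\supset\mathcal P_O$ be the set satisfying Assumptions 1, 2, and 4. The minimax error for an estimand $\theta$ is

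$$
R(\theta,\mathcal P)=\inf_{\hat\theta}\ \sup_{P\in\mathcal P}\ \mathrm E_P|\hat\theta-\theta(P)|.
$$

**Theorem 1 (Minimax Rates).** *Fix $\eta\in(0,10^{-4}]$. There are positive constants $c$, $C$, and $n_0$, depending only on $\eta$, such that for all $n\ge n_0$, all $K\ge2$, and each entry $r$ of Table 2,*

$$
c\min\{1,\ n^{-1/2}+r\}\ \le\ R(\theta,\mathcal P)\ \le\ C\min\{1,\ n^{-1/2}+r\}.
$$

*The lower bounds hold even if outcomes are binary and $1/4\le p\le4/5$.*

**Table 2. The term $r$ in Theorem 1**

| Estimand $\theta$ | Linear outcomes, $\mathcal P_O$ | Linear effects, $\mathcal P_E$ |
|---|---|---|
| $w_0,\ \delta,\ \tau,\ \tau-\tau_{ATE}$ | $K/(n\log n)$ | $K/(n\log n)$ |
| $\tau_{ATT},\ \tau_{ATU}$ | $K^2/n^{5/2}$ | $K/(n\log n)$ |
| $\tau_{ATE}$ | $K^2/n^{5/2}$ | $K^3/n^{7/2}$ |

*Proof.* Appendix A proves the upper bounds and appendix B the lower bounds. ∎

The restriction $\eta\le10^{-4}$ serves only to ensure that the models contain the populations constructed in appendix B. I have not optimized any constants.

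Theorem 1 concerns population quantities. Słoczyński's algebraic decomposition of the sample coefficient remains exact whenever its terms are defined. The theorem limits what those terms, or any corrected versions of them, can reveal about the population.

### C. Estimating the Effects

The fast rates are attained by a simple instrumental variables procedure. We would like to regress $y$ on $p$ within each treatment group, but $p$ cannot be estimated in a small stratum. The treatment of a second member of the stratum is an unbiased measurement of $p$. The treatment of a third member is a valid instrument for that measurement.

Split the observations in each stratum, in their sample order, into disjoint triples $(i,k,l)$, and discard any remainder. For $j=0,1$, sum over all triples to obtain

$$
\hat M=\sum1\{d_i=j\}\binom{1}{d_l}(1,\ d_k),\qquad
\hat b=\sum1\{d_i=j\}\binom{1}{d_l}y_i. \tag{5}
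$$

Estimate $\beta=(\alpha_j,\gamma_j)'$ by

$$
\hat\beta\in\arg\min_{\|\tilde\beta\|\le\eta^{-1/2}}\|\hat b-\hat M\tilde\beta\|. \tag{6}
$$

Under Assumption 3, $\mathrm E[y(j)]=\alpha_j+\gamma_j\rho$, and

$$
\tau_{ATE}=\mathrm E[y(1)]-\mathrm E[y(0)],\qquad
\tau_{ATT}=\frac{\mathrm E(y)-\mathrm E[y(0)]}{\rho},\qquad
\tau_{ATU}=\frac{\mathrm E[y(1)]-\mathrm E(y)}{1-\rho}. \tag{7}
$$

Given the two lines, we need only the sample means of $y$ and $d$. No higher moment of $p$ appears in (7).

Under Assumption 4, one more observation is needed to difference out the stratum effect. Use disjoint quadruples $(h,i,k,l)$ and

$$
\hat M=\sum d_h(1-d_i)\binom{1}{d_l}(1,\ d_k),\qquad
\hat b=\sum d_h(1-d_i)\binom{1}{d_l}(y_h-y_i). \tag{8}
$$

Then (6) estimates $\beta=(\alpha,\gamma)'$, and

$$
\tau_{ATE}=\alpha+\gamma\rho,\qquad
\tau_{ATT}=\alpha+\gamma\frac{m_2}{\rho},\qquad
\tau_{ATU}=\alpha+\gamma\frac{\rho-m_2}{1-\rho}. \tag{9}
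$$

Only ATE is now free of $m_2$, which explains the last column of Table 2.

### D. Implications and Extensions of Theorem 1

**Corollary 1 (Thresholds).** *Under the conditions of Theorem 1, let $n\to\infty$ with $K$ depending on $n$.*

1. *In either model, each of $w_0$, $\delta$, $\tau$, and $\tau-\tau_{ATE}$ is uniformly consistently estimable if and only if $K=o(n\log n)$. The same holds for ATT and ATU in $\mathcal P_E$.*
2. *In $\mathcal P_O$, each of ATE, ATT, and ATU is uniformly consistently estimable if and only if $K=o(n^{5/4})$.*
3. *In $\mathcal P_E$, ATE is uniformly consistently estimable if and only if $K=o(n^{7/6})$.*

*The rate $n^{-1/2}$ is attainable in part 1 if and only if $K=O(\sqrt n\log n)$, and in parts 2 and 3 if and only if $K=O(n)$.*

*Proof.* These are the conditions for $r\to0$ and for $r=O(n^{-1/2})$ in Table 2. ∎

When the weights cannot be estimated, a researcher might still hope to check the rule of thumb $w_0\approx\rho$. Beyond the threshold, even gross violations of this rule can be undetectable.

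**Theorem 2 (No Uniformly Informative Test of the Weights).** *Fix any $\rho^*,u_0,u_1\in(0,1)$. There is an $\eta>0$ such that the following holds for every $\epsilon>0$. Let $H_i$ consist of the populations in $\mathcal P_O$ with*

$$
\mu_0=1/4,\qquad \mu_1=p,\qquad |\rho-\rho^*|\le\epsilon,\qquad |w_0-u_i|\le\epsilon.
$$

*If $K/(n\log n)\to\infty$, every sequence of tests $\psi_n$ satisfies*

$$
\liminf_{n\to\infty}\Big[\sup_{H_0}\mathrm E(\psi_n)+\sup_{H_1}\mathrm E(1-\psi_n)\Big]\ge1.
$$

*Proof.* See appendix C. ∎

For example, suppose that about 1% of units are treated. The rule of thumb puts a weight of 1% on ATU. In the setting of Theorem 2, no test does asymptotically better in the worst case than a coin toss at distinguishing this from a weight of about 99%. This is so even though both outcome lines are known.

One might also hope that flexible polynomials in the score would give a sequence of thresholds between $n^{5/4}$ and $n\log n$. In fact, the entire gain is lost at degree two.

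**Theorem 3 (Quadratic Outcomes).** *Fix $\eta\in(0,10^{-4}]$. Let $\mathcal P_Q$ consist of the populations satisfying Assumptions 1 and 2 with binary outcomes, $1/4\le p\le3/4$, $\mu_0=1/2$, and $\mu_1=p(3/2-p)$. There is a $c>0$ such that, for all sufficiently large $n$ and all $K\ge\sqrt n$,*

$$
R(\tau_{ATE},\mathcal P_Q)\ge c\min\{1,\ K/(n\log n)\}.
$$

*Proof.* See appendix C. ∎

### E. Related Work

The interpretation of $\tau$ is studied by Angrist (1998), Aronow and Samii (2016), Słoczyński (2022), Hazlett and Shinkre (2024), Poirier and Słoczyński (2024), Humphreys (2025), and Tian, Yang, and Ding (2026). Miller, Shenhav, and Grosz (2023) stress that the families that identify a fixed effects coefficient can be unrepresentative. I take the decomposition in Słoczyński (2022) as given and study its statistical limits.

The closest statistical work is Zeng et al. (2024), whose sampling model I use. For ATE with unrestricted outcomes and strict overlap, they prove a lower bound of order $n^{-1/2}+K/(n\log n)$ in root mean squared error. Tan and Syrgkanis (2026) report a matching estimator. Zeng et al. also attain $n^{-1/2}+\sqrt K/n$ for constant effects, and for the variance-weighted effect (4) when the stratum probabilities are known.

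These results do not determine the rates in Table 2. The unrestricted lower bound need not hold in a submodel, and Theorem 1 shows that it fails for ATE under either form of linearity. Theorem 3 shows that its $K/(n\log n)$ term does hold when the outcome regressions are known quadratic functions of the score. To my knowledge, the rates for the OLS weights and the thresholds $n^{5/4}$ and $n^{7/6}$ for treatment effects are new.

The proofs build on established ideas. Instrumenting one noisy measurement with another is classical (see, e.g., Griliches and Hausman, 1986). So is the need for three trials to identify a two-component binomial mixture (Teicher, 1963). The $n\log n$ bounds use polynomial approximation and moment matching in the manner of Jiao et al. (2015) and Wu and Yang (2016). Hiding rare informative categories behind frequent uninformative ones comes from distribution testing (Batu et al., 2013; Diakonikolas and Kane, 2016). In particular, Canonne et al. (2018) obtain a sample complexity term $K^{6/7}$ for testing conditional independence, by the same counting that gives $n^{7/6}$ here. The additional task in my setting is to build such populations while keeping every stratum exactly on a common line.

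## III. Conclusion

This paper derived minimax rates for each term of the weighted average interpretation of OLS, with many strata of unknown probabilities, bounded outcomes, and a nondegenerate score. The linearity condition that gives the decomposition its causal meaning also makes the average effects estimable well beyond the point at which the weights are not. When strata are small, a researcher who accepts this condition has reason to estimate the effects directly. The results are worst-case statements, and the gain depends on linearity: it is absent with quadratic outcomes.

## Appendix A. Proof of Theorem 1: Upper Bounds

Throughout the appendices, $c$ and $C$ are positive constants that may depend on $\eta$ and may change between occurrences.

### A1. Preliminaries

We have $a_0=\min_z\mathrm E[p(p-z)^2]$ and $a_1=\min_z\mathrm E[(1-p)(p-z)^2]$. Assumption 2 therefore gives

$$
a_0,\quad a_1,\quad \rho-m_2,\quad \rho,\quad 1-\rho\ \ge\ \eta. \tag{A1}
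$$

When substituting estimates into (3), (4), (7), or (9), I replace each denominator by its maximum with $\eta$. The resulting maps are Lipschitz on bounded sets and are correct at the true values. All estimands are bounded, so $R\le C$ always holds.

Let $H=\mathrm E[p(1-p)(1,p)'(1,p)]$. Then

$$
\det H=H_{11}\min_z\mathrm E[p(1-p)(p-z)^2]\ge\eta H_{11},\qquad \operatorname{tr}H\le2H_{11}.
$$

Hence $H\succeq(\eta/2)I$. Each coefficient vector $\beta$ in section II.C satisfies $|(1,p)\beta|\le1$ almost surely, so $\beta'H\beta\le1/4$. It follows that $\|\beta\|\le\eta^{-1/2}$, and $\beta$ is feasible in (6).

### A2. The Instrumental Variables Estimators

**Lemma A1.** *Let $q=3$ for (5) in $\mathcal P_O$ and $q=4$ for (8) in $\mathcal P_E$. For $n\ge16$,*

$$
\mathrm E\|\hat\beta-\beta\|\le Cn^{-1/2}\max\{1,(K/n)^{q-1}\}.
$$

*Proof.* Let $N_x$ be the number of observations in stratum $x$. Define

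$$
V_x=f(x)\,(1,p(x))'(1,p(x)),
$$

where $f(x)=\mathrm P(d=j\mid X=x)$ if $q=3$ and $f(x)=p(x)(1-p(x))$ if $q=4$. In both cases $0\preceq V_x\preceq2I$ and $\sum_x\pi_xV_x\succeq H$.

Conditional on $X_1,\dots,X_n$, the tuples are independent. A tuple from stratum $x$ contributes bounded terms to $\hat M$ and $\hat b$, with conditional means $V_x$ and $V_x\beta$. Therefore $\mathrm E\|\hat b-\hat M\beta\|^2\le Cn$, and each entry of $\hat M$ has conditional variance at most $n$.

The conditional mean of $\hat M$ is $\sum_x\lfloor N_x/q\rfloor V_x$. Changing one $X_i$ changes each of its entries by at most 2. By the Efron–Stein inequality, each entry has variance at most $2n$. Thus

$$
\mathrm E\|\hat b-\hat M\beta\|+\mathrm E\|\hat M-\mathrm E\hat M\|\le C\sqrt n. \tag{A2}
$$

Next, put $\lambda=n\pi_x$. If $\lambda\ge2q$, then $\mathrm E\lfloor N_x/q\rfloor\ge\lambda/q-1\ge\lambda/(2q)$. If $\lambda<2q$, then $\pi_x\le1/2$ and

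$$
\mathrm E\lfloor N_x/q\rfloor\ge\mathrm P(N_x=q)\ge(\lambda/q)^qe^{-4q}.
$$

In either case $\mathrm E\lfloor N_x/q\rfloor\ge c\lambda\min\{1,\lambda^{q-1}\}$. Strata with $\pi_x<\eta/(8K)$ contribute at most $(\eta/4)I$ to $\sum_x\pi_xV_x$, so the remaining strata contribute at least $(\eta/4)I$. Summing over the latter gives

$$
\mathrm E\hat M\succeq cn\min\{1,(n/K)^{q-1}\}\,I. \tag{A3}
$$

Finally, feasibility of $\beta$ implies $\|\hat M(\hat\beta-\beta)\|\le2\|\hat b-\hat M\beta\|$. Hence

$$
\|(\mathrm E\hat M)(\hat\beta-\beta)\|\le2\|\hat b-\hat M\beta\|+2\eta^{-1/2}\|\hat M-\mathrm E\hat M\|.
$$

Take expectations and apply (A2) and (A3). ∎

The sample means of $y$ and $d$ have expected absolute error at most $n^{-1/2}$. Lemma A1 and (7) give the three bounds with $r=K^2/n^{5/2}$. Lemma A1 and (9) give the bound with $r=K^3/n^{7/2}$.

### A3. The Remaining Estimands

**Lemma A2.** *Let $h$ be a function of three observations of $(y,d)$ with $|h|\le1$. Let $\bar h(x)$ be its mean for three independent draws from stratum $x$. Under Assumption 1, $\sum_x\pi_x\bar h(x)$ has an estimator with expected absolute error at most $C[n^{-1/2}+K/(n\log n)]$.*

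*Proof.* It suffices to construct an estimator for a sample of Poisson size with mean $\nu=n/2$, and to truncate it to $[-1,1]$. Such a sample can be drawn from ours except on an event of probability at most $2/n$. Averaging over this auxiliary randomization does not increase the risk. In the Poisson sample, strata are independent and $N_x$ is Poisson with mean $\lambda_x=\nu\pi_x$.

Let $L=3+(\log n)/128$ and

$$
S(u)=\frac{\sin^2\sqrt u}{u}=\sum_{j\ge0}\frac{(-1)^j2^{2j+1}}{(2j+2)!}u^j.
$$

Define numbers $\zeta_j$ by

$$
Z(\lambda)=(2+3/L)S(L\lambda)-(1+3/L)S(2L\lambda)=\sum_{j\ge0}\zeta_j\frac{\lambda^j}{j!}.
$$

Since $S(u)=1-u/3+\cdots$, we have $\zeta_0=\zeta_1=1$. Since $0\le S(u)\le1/u$ for $u>0$, we have $\lambda|Z(\lambda)|\le4/L$. The series and $(2j)!\ge(j!)^2$ give $|\zeta_j|\le5(8L)^j/j!$. Using $j+1\le2^j$, we obtain $(j+1)|\zeta_j|\le5e^{16L}$.

Set $g(0)=0$ and $g(N)=N(1-\zeta_{N-1})$ for $N\ge1$. Then

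$$
g(0)=g(1)=g(2)=0,\qquad |g(N)-N|\le5e^{16L},\qquad
\mathrm Eg(N_x)=\lambda_x-\lambda_xe^{-\lambda_x}Z(\lambda_x).
$$

Let $\hat h_x$ be the average of $h$ over the $\lfloor N_x/3\rfloor$ disjoint triples in stratum $x$, or zero if there are none. The estimator is $\nu^{-1}\sum_xg(N_x)\hat h_x$.

Because $g$ vanishes below 3, $\mathrm E[g(N_x)\hat h_x\mid N_x]=g(N_x)\bar h(x)$. The absolute bias is therefore at most $4K/(\nu L)\le CK/(n\log n)$.

For $N_x\ge3$, $\operatorname{Var}(\hat h_x\mid N_x)\le5/N_x$. Consequently

$$
\operatorname{Var}[g(N_x)\hat h_x]\le5\,\mathrm E\big[g(N_x)^2/N_x;\ N_x\ge3\big]+\operatorname{Var}g(N_x)\le C(\lambda_x+e^{32L}).
$$

The variance of the estimator is at most $C(n^{-1}+Kn^{-7/4})$. To finish, note that

$$
Kn^{-7/4}\le Cn^{-1/2}\frac{K}{n\log n}\le C\Big[\frac1n+\frac{K^2}{(n\log n)^2}\Big].\qquad∎
$$

Apply Lemma A2 with $h=d_1d_2$, $h=d_1d_2d_3$, and $h=d_1(1-d_2)(y_1-y_2)$. This estimates $m_2$, $m_3$, and the numerator of (4). The upper bounds for $w_0$, $\delta$, and $\tau$ follow from (A1).

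For the remaining entries we may assume $K\le n\log n$, since otherwise the bound is trivial. Then $K^3/n^{7/2}\le CK/(n\log n)$. Lemmas A1 and A2 and equation (9) give the bounds for ATT, ATU, and $\tau-\tau_{ATE}$ in $\mathcal P_E$. The last of these also holds in $\mathcal P_O\subset\mathcal P_E$.

## Appendix B. Proof of Theorem 1: Lower Bounds

### B1. The Parametric Term

If $p$ takes two values $p_-<p_+$ in $(0,1)$ with probabilities $f_-$ and $f_+$, then

$$
a_0=\frac{f_-f_+p_-p_+(p_+-p_-)^2}{\rho},\qquad
a_1=\frac{f_-f_+(1-p_-)(1-p_+)(p_+-p_-)^2}{1-\rho}.
$$

Thus

$$
\operatorname{logit}w_0=\operatorname{logit}p_-+\operatorname{logit}p_+-\operatorname{logit}\rho. \tag{B1}
$$

Take two equally likely strata with scores $1/4$ and $3/4$, binary outcomes, $\mu_0=1/4$, and $\mu_1=p$. Adding $s$ to $\mu_1$ moves $\tau$, ATE, ATT, and ATU by $s$.

Alternatively, add $s$ to the larger score and keep $\mu_1=p$. By (B1), $\operatorname{logit}w_0$ has derivative $16/3-2>0$ at $s=0$. So $w_0$ and $\delta$ have positive derivatives. At $s=0$ we have $\delta=0$ and $\tau_{ATU}\ne\tau_{ATT}$, so by (2) the derivative of $\tau-\tau_{ATE}$ is nonzero too.

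For small $s>0$, both perturbations stay in $\mathcal P_O$ and have Kullback–Leibler divergence $O(s^2)$ per observation from the initial population. Le Cam's two-point method with $s=cn^{-1/2}$ gives $R\ge cn^{-1/2}$ for every entry of Table 2. It remains to prove $R\ge c\min\{1,r\}$.

### B2. A Reduction to Independent Strata

A *type* is a triple $t=(p,\mu_0,\mu_1)$. In a stratum of this type, $d$, $y(0)$, and $y(1)$ are independent Bernoulli variables with these means. Let $\phi_t$ be the resulting distribution on the four values of $(y,d)$.

Every estimand is a function $\theta(F)$ of the population distribution $F$ of types. It is built from means of bounded functions of the type, with denominators bounded below as in (A1). Hence, if $F$ and $F'$ satisfy Assumption 2,

$$
|\theta(F)-\theta(F')|\le C\|F-F'\|_1. \tag{B2}
$$

A *design* consists of independent, finitely supported random pairs $(\lambda_x,t_x)$, $x=1,\dots,K$. I require that $\lambda_x\ge0$, that $\sum_x\mathrm E\lambda_x=2n$, and that at most four types occur in total. Put

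$$
\Lambda_t=\sum_x\lambda_x1\{t_x=t\},\qquad F(t)=\frac{\mathrm E\Lambda_t}{2n},\qquad v=\sum_t\operatorname{Var}\Lambda_t.
$$

Call $F$ the *average population* and $v$ the *variance* of the design. Given $(\lambda_x,t_x)$, the *record* of stratum $x$ is a sequence of independent draws from $\phi_{t_x}$ whose length is Poisson with mean $\lambda_x$. Let $Q$ be the joint law of the $K$ independent records.

A design is *admissible* for a model if two conditions hold. Its types satisfy the model's restrictions on $(p,\mu_0,\mu_1)$ with one common set of coefficients, and $F$ satisfies Assumption 2 with $2\eta$ in place of $\eta$. Write TV for total variation distance.

**Lemma B1.** *Consider two admissible designs with average populations $F_0,F_1$, record laws $Q_0,Q_1$, and variances at most $v$.*

*(i) For $0<\varepsilon\le\eta$, there are priors $\Pi_0,\Pi_1$ on the model such that the type distribution is $\Pi_i$-almost surely within $\varepsilon$ of $F_i$ in $\|\cdot\|_1$. The two induced laws of a sample of size $n$ have total variation distance at most*

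$$
\mathrm{TV}(Q_0,Q_1)+\frac{8v}{(n\varepsilon)^2}+\frac{12}{n}.
$$

*(ii) Let $\Delta=|\theta(F_0)-\theta(F_1)|$. There is a constant $C_0$ such that, if $\mathrm{TV}(Q_0,Q_1)\le1/2$, $(n\Delta)^2\ge C_0v$, and $n\ge96$, then $R\ge\Delta/32$.*

*Proof.* For design $i$, let $U=\sum_t|\Lambda_t/(2n)-F_i(t)|$. With at most four types, $\mathrm EU^2\le v/n^2$. So the event $\{U\le\varepsilon/2\}$ fails with probability at most $4v/(n\varepsilon)^2$. We may assume that the displayed bound in (i) is below one, which is the only case used below.

On this event, $\Lambda=\sum_x\lambda_x\ge3n/2$. The population with $\pi_x=\lambda_x/\Lambda$ has a type distribution within $2U\le\varepsilon$ of $F_i$. It satisfies Assumption 2, because the minimizing $z$ lies in $[0,1]$, where the integrand is bounded by one. Let $\Pi_i$ be the law of this population conditional on the event.

Pool the records, keeping their stratum labels, and put the observations in random order. Given the pairs $(\lambda_x,t_x)$, this is a random sample from the population whose size is Poisson with mean $\Lambda$. Keep its first $n$ observations, or output a fixed sample if there are too few. This operation does not depend on the design. For $\Lambda\ge3n/2$, Chebyshev's inequality bounds the probability of too few observations by $\Lambda/(\Lambda-n)^2\le6/n$. Adding the two error probabilities for each design proves (i).

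For (ii), take $\varepsilon=c\Delta$, with $c$ small enough that $\varepsilon\le\eta$ and (B2) gives $|\theta-\theta(F_i)|\le\Delta/4$ under $\Pi_i$. For large $C_0$, the distance in (i) is at most $3/4$. Given an estimator, select the $i$ for which $\theta(F_i)$ is closer to it. This selection errs with probability at least $1/8$ under one of the priors. Each error entails a loss of at least $\Delta/4$. ∎

### B3. The Terms $K^2/n^{5/2}$ and $K^3/n^{7/2}$

For $q=3$ and $q=4$, I construct type distributions $G_s$, indexed by a compact interval, and a fixed type $t^*$, with the following properties.

- **(a)** On the supports of all $G_s$, $\phi_t$ is the same affine function of $p$. The atoms of $G_s$ and their probabilities are continuously differentiable in $s$.
- **(b)** The first $q-1$ moments of $p$ under $G_s$ do not depend on $s$.
- **(c)** For each $s$, the atoms of $G_s$ and $t^*$ satisfy the linearity restriction with common coefficients. All four entries of $\phi_{t^*}$ are at least $1/10$.
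- **(d)** The mixture $F_s=(G_s+\text{point mass at }t^*)/2$ satisfies Assumption 2 with $2\times10^{-4}$, and $|\theta(F_s)-\theta(F_{s'})|\ge c|s-s'|$.

*Linear outcomes ($q=3$).* For $s\in[-1/8,1/8]$, let $u=p-1/2$ take the two roots of

$$
u^2-su-1/32=0,
$$

with probabilities chosen so that $\mathrm Eu=0$. Then $\mathrm Eu^2=1/32$ and $p\in[1/4,3/4]$. Set $\mu_0=1/4$ and $\mu_1=1/(8p)$. The entries of $\phi_t$ are $1/8$, $p-1/8$, $(1-p)/4$, and $3(1-p)/4$. This proves (a) and (b).

The quadratic equation says that $p(1+s-p)=(7+16s)/32$. At both atoms, therefore,

$$
\mu_1=\frac14+\frac{4(9/16-p)}{7+16s}.
$$

So (c) holds with $t^*=(9/16,1/4,1/4)$. Under $F_s$, the expectation in Assumption 2 is at least $\frac12\cdot\frac3{16}\cdot\frac1{32}>2\times10^{-4}$. Also $\rho=17/32$ and

$$
\tau_{ATE}=\frac1{8(7+16s)},\qquad \tau_{ATT}=0,\qquad \tau_{ATU}=\frac{32}{15}\tau_{ATE}.
$$

This proves (d) for ATE and ATU. Exchanging the labels of the two treatments proves it for ATT.

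*Linear effects ($q=4$).* For $s\in[2/15,3/20]$, let $u_-<u_+$ be the roots of

$$
u^2-su+3s/2-1/4=0. \tag{B3}
$$

With $p=1/2+u$, this equation is $p(1-p)=s(2-p)$. Its roots satisfy $u_-\in[-1/6,-1/10]$ and $u_+\in[1/4,3/10]$. Give them probabilities

$$
f_\pm=\frac{3/2-u_\mp}{100\,u_\pm(u_\pm-u_\mp)}.
$$

We have $0<f_+<1/5$ and $0<f_-<2/5$. Put the remaining probability at $u=0$. Direct substitution gives $\mathrm Eu=1/100$ and $\mathrm Eu^2=3/200$. Multiplying (B3) by $u$ gives an equation valid at all three atoms, so

$$
\mathrm Eu^3=\frac{3s}{200}+\frac{1/4-3s/2}{100}=\frac1{400}.
$$

This proves (b). Set $\mu_1=1/(5p)$ and $\mu_0=1/[10(1-p)]$. The entries of $\phi_t$ are $1/5$, $p-1/5$, $1/10$, and $9/10-p$, which proves (a). At all three atoms,

$$
\mu_1-\mu_0=\frac15-\frac u5\cdot\frac{2-p}{p(1-p)}=\frac15-\frac u{5s}.
$$

So (c) holds with $t^*=(1/2,1/5,2/5)$, the middle atom. Under $F_s$, the expectation in Assumption 2 is at least $\frac12\cdot\frac4{25}\cdot(\frac3{200}-10^{-4})>2\times10^{-4}$. Finally, $\tau_{ATE}=1/5-1/(1000s)$, which proves (d).

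*Indistinguishability.* Let $K\ge2n$ and $\ell=n/(K-n)\le1$. Draw the strata independently as follows. With probability $n/K$, set $(\lambda_x,t_x)=(1,t^*)$. Otherwise set $\lambda_x=\ell$ and draw $t_x$ from $G_s$. This design is admissible, has average population $F_s$, and has variance $v\le2n$.

A single record $o=(o_1,\dots,o_k)$ has probability

$$
P_s(o)=\frac nK\frac{e^{-1}}{k!}\prod_{i=1}^k\phi_{t^*}(o_i)+\Big(1-\frac nK\Big)\frac{e^{-\ell}\ell^k}{k!}\,\mathrm E_{G_s}\prod_{i=1}^k\phi_t(o_i).
$$

By (a) and (b), this does not depend on $s$ when $k<q$. For $k\ge q$, (a) and (c) give

$$
|P_s(o)-P_{s'}(o)|\le Ck|s-s'|\frac{\ell^k}{k!},\qquad P_{s'}(o)\ge\frac nK\frac{e^{-1}10^{-k}}{k!}.
$$

There are $4^k$ records of length $k$. Using $\ell\le\min\{1,2n/K\}$,

$$
K\chi^2(P_s\,\|\,P_{s'})\le C(s-s')^2\frac{K^2}{n}\sum_{k\ge q}\frac{k^2(40\ell^2)^k}{k!}\le C(s-s')^2\frac{n^{2q-1}}{K^{2q-2}}.
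$$

Let $r=K^{q-1}/n^{q-1/2}$. Choose $|s-s'|=c\min\{1,r\}$ so that the last display is at most $\log2$. The $\chi^2$ divergence between the two $K$-fold products is then at most one, and their total variation distance is at most $1/2$.

By (d), $\Delta\ge c\min\{1,r\}$. Since $nr^2=(K/n)^{2q-2}$, the condition $(n\Delta)^2\ge C_0v$ holds when $n$ is large and $K\ge C_1n$ for a large constant $C_1$. Lemma B1 then gives $R\ge c\min\{1,r\}$. If $K<C_1n$, then $r\le Cn^{-1/2}$ and section B1 applies.

### B4. The Term $K/(n\log n)$

**Lemma B2.** *Let $G_+$ and $G_-$ be two-atom type distributions with $\mathrm E_{G_+}\phi_t=\mathrm E_{G_-}\phi_t$. For $n,K\ge3$ and $\kappa\in(0,1]$, put*

$$
L=\lceil2\log n\rceil,\qquad \omega=\min\Big\{1,\frac{(K-2)\kappa^2}{40nL}\Big\}.
$$

*There are a number $A\in[1,\cosh4\kappa]$ and two designs, using only the atoms of $G_\pm$, such that*

$$
F_0=G_+-\omega\frac{A-1}{2A}(G_+-G_-),\qquad F_1=G_+-\omega\frac{A+1}{2A}(G_+-G_-),
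$$

*both variances are at most $n\omega L/10$, and $\mathrm{TV}(Q_0,Q_1)\le40/(nL)$.*

*Proof.* Let $\overline\lambda=L/20$ and $\underline\lambda=\kappa^2/(20L)$. Let $z_0<\dots<z_L$ be the points at which the Chebyshev polynomial of degree $L$, rescaled to $[\underline\lambda,\overline\lambda]$, equals $\pm1$. Let $\xi_i$ be the value at zero of the Lagrange basis polynomial for $z_i$. Interpolation gives

$$
\sum_i\xi_i=1,\qquad \sum_i\xi_iz_i^k=0\quad(1\le k\le L). \tag{B4}
$$

The $\xi_i$ alternate in sign, as do the values of the Chebyshev polynomial at the $z_i$. So $A=\sum_i|\xi_i|$ is the absolute value of that polynomial at zero:

$$
A=\cosh\Big(L\operatorname{arcosh}\frac{\overline\lambda+\underline\lambda}{\overline\lambda-\underline\lambda}\Big)=\cosh\big(2L\operatorname{artanh}(\kappa/L)\big)\le\cosh4\kappa.
$$

In both designs, reserve two nonrandom strata, one for each atom $t$ of $G_+$, with $\lambda_x=2n(1-\omega)G_+(t)$. Each of the other $K-2$ strata has $\lambda_x=z_i$ with probability

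$$
\frac{2n\omega|\xi_i|}{(K-2)Az_i},\qquad i=0,\dots,L,
$$

and $\lambda_x=0$ otherwise. These probabilities sum to at most $2n\omega/[(K-2)\underline\lambda]\le1$. Given $\lambda_x=z_i$, design 0 draws the type from $G_+$ if $\xi_i>0$ and from $G_-$ if $\xi_i<0$. Design 1 does the opposite. The type is irrelevant when $\lambda_x=0$.

The positive $\xi_i$ sum to $(A+1)/2$, which gives the formulas for $F_0$ and $F_1$. Only the random strata contribute to the variance, so $v\le2n\omega\overline\lambda=n\omega L/10$.

For a record $o$ of length $k$ from a random stratum, the two designs assign probabilities that differ by

$$
\frac{2n\omega}{(K-2)A}\,\frac{D(o)}{k!}\sum_i\xi_iz_i^{k-1}e^{-z_i},\qquad
D(o)=(\mathrm E_{G_+}-\mathrm E_{G_-})\prod_{j=1}^k\phi_t(o_j).
$$

By hypothesis, $D(o)=0$ for $k\le1$. For each $k$, $\sum_o|D(o)|\le2$. For $k\ge2$, expand $e^{-z_i}=\sum_j(-z_i)^j/j!$. By (B4), the terms with $k+j\le L+1$ vanish. Summing total variation distances over the $K-2$ strata gives

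$$
\mathrm{TV}(Q_0,Q_1)\le2n\omega\sum_{k+j\ge L+2}\frac{\overline\lambda^{\,k+j-1}}{k!\,j!}
=\frac{2n\omega}{\overline\lambda}\sum_{m\ge L+2}\frac{(2\overline\lambda)^m}{m!}.
$$

For $m\ge L$, $(2\overline\lambda)^m/m!\le(e/10)^m\le e^{-m}$. The right side is thus at most $40ne^{-L}/L\le40/(nL)$. ∎

Take $\kappa=1$ and $K\ge\sqrt n$, so that $\omega\asymp\min\{1,K/(n\log n)\}$. Suppose that the designs are admissible, and that $\theta$ is affine and nonconstant on the segment between fixed $G_+$ and $G_-$. Then

$$
\Delta=\frac\omega A|\theta(G_+)-\theta(G_-)|\ge c\omega,\qquad \frac{(n\Delta)^2}{n\omega L/10}\ge\frac{cn\omega}{L}\to\infty.
$$

For large $n$, Lemma B1 gives

$$
R\ge c\min\{1,\ K/(n\log n)\}. \tag{B5}
$$

For $K<\sqrt n$, the bounds required in Theorem 1 follow from section B1. It remains to choose $G_\pm$.

*First row of Table 2.* Use the two distributions of $p$ in Table 1, but now set $\mu_0=1/4$ and $\mu_1=p$. All four types satisfy Assumption 3 with the same coefficients. The entries of $\phi_t$ have degree at most two in $p$, so their means agree under $G_+$ and $G_-$.

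Along the segment, $\rho$ and $m_2$ are constant, and

$$
\tau_{ATT}=5/16,\qquad \tau_{ATU}=3/16,\qquad \tau_{ATE}=1/4.
$$

Since $a_0+a_1$ does not involve $m_3$, the weight $w_0$ is affine along the segment. It moves from $9/14$ to $5/14$. Hence $\delta$, $\tau=5/16-w_0/8$, and $\tau-\tau_{ATE}$ are also affine and nonconstant. The expectation in Assumption 2 is at least $\frac3{16}\cdot\frac1{32}$ throughout. This proves (B5) in $\mathcal P_O$, and hence in $\mathcal P_E$.

*ATT and ATU in $\mathcal P_E$.* Let $u=p-1/2$ equal $\pm1/4$ under $G_+$ and $\pm1/8$ under $G_-$, each sign having probability $1/2$. Set

$$
\mu_1=\tfrac12+\tfrac u2-u^2,\qquad \mu_0=\tfrac12-\tfrac u2-u^2. \tag{B6}
$$

The effect is $u$, so Assumption 4 holds. Under both distributions,

$$
\mathrm E(p)=1/2,\qquad \mathrm E(p\mu_1)=\mathrm E[(1-p)\mu_0]=1/4,
$$

so the means of $\phi_t$ agree. Along the segment, $\tau_{ATT}=-\tau_{ATU}=2\,\mathrm Eu^2$ is affine and nonconstant. The expectation in Assumption 2 is at least $\frac3{16}\cdot\frac1{64}$. Thus (B5) holds, which completes the proof of Theorem 1. ∎

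## Appendix C. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Put $\sigma^2=\rho^*(1-\rho^*)/2$. The two-point distributions on $(0,1)$ with mean $\rho^*$ and variance $\sigma^2$ have atoms

$$
p_-\in\Big(0,\ \rho^*-\frac{\sigma^2}{1-\rho^*}\Big),\qquad p_+=\rho^*+\frac{\sigma^2}{\rho^*-p_-}.
$$

As $p_-$ traverses this interval, (B1) shows that $w_0$ moves continuously from 0 to 1. Choose $G_+$ with $w_0=u_0$ and $G_-$ with $w_0=u_1$, and set $\mu_0=1/4$ and $\mu_1=p$. The means of $\phi_t$ agree because the first two moments of $p$ do. Both distributions, and therefore all their mixtures, satisfy Assumption 2 with $2\eta$ for some $\eta>0$.

Apply Lemma B2 with a fixed $\kappa$. Since $K/(n\log n)\to\infty$, eventually $\omega=1$. Then $\|F_0-G_+\|_1$ and $\|F_1-G_-\|_1$ are at most $\cosh4\kappa-1$. By (B2), we can fix $\kappa$ and the $\varepsilon$ of Lemma B1(i) so small that $\Pi_i$ is supported on $H_i$.

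Both variances are $O(n\log n)$, so the total variation bound in Lemma B1(i) tends to zero. The sum of the two error probabilities of any test is at least one minus this bound. ∎

*Proof of Theorem 3.* Use the distributions of $u$ from (B6). Keep $\mu_1=1/2+u/2-u^2=p(3/2-p)$ and set $\mu_0=1/2$. We still have $\mathrm E(p\mu_1)=\mathrm E[(1-p)\mu_0]=1/4$ under both distributions. The designs of Lemma B2 are admissible for $\mathcal P_Q$, and $\tau_{ATE}=-\mathrm Eu^2$ is affine and nonconstant along the segment. The claim follows from (B5). ∎

## References

Angrist, J. D. (1998). Estimating the labor market impact of voluntary military service using Social Security data on military applicants. *Econometrica*, 66, 249–288.

Aronow, P. M., and Samii, C. (2016). Does regression produce representative estimates of causal effects? *American Journal of Political Science*, 60, 250–267.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., and White, P. (2013). Testing closeness of discrete distributions. *Journal of the ACM*, 60(1).

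Canonne, C. L., Diakonikolas, I., Kane, D. M., and Stewart, A. (2018). Testing conditional independence of discrete distributions. *Proceedings of STOC*.

Diakonikolas, I., and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *Proceedings of FOCS*.

Griliches, Z., and Hausman, J. A. (1986). Errors in variables in panel data. *Journal of Econometrics*, 31, 93–118.

Hazlett, C., and Shinkre, T. (2024). Demystifying and avoiding the OLS "weighting problem": Unmodeled heterogeneity and straightforward solutions. arXiv:2403.03299.

Humphreys, M. (2025). Bounds on the fixed effects estimand in the presence of heterogeneous assignment propensities. *Journal of Causal Inference*, 13.

Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61, 2835–2885.

Miller, D. L., Shenhav, N., and Grosz, M. (2023). Selection into identification in fixed effects models, with application to Head Start. *Journal of Human Resources*, 58.

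Poirier, A., and Słoczyński, T. (2024). Quantifying the internal validity of weighted estimands. arXiv:2404.14603.

Słoczyński, T. (2022). Interpreting OLS estimands when treatment effects are heterogeneous: Smaller groups get larger weights. *Review of Economics and Statistics*, 104, 501–509. arXiv:1810.01576.

Tan, J., and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Teicher, H. (1963). Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34, 1265–1269.

Tian, P., Yang, F., and Ding, P. (2026). Introducing the CP-plot for causal inference with observational studies. arXiv:2606.11715.

Wu, Y., and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 3702–3720.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
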